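\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\begin{document}

\begin{center}
\Large\textbf{Rationalizability and Monotonicity in Multidimensional Games with Incomplete Information}

\large Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Van Sloun (2025) shows that in one-dimensional games with strategic complements, under further assumptions, the point rationalizable choices form an interval whose endpoints increase with the player's parameter. We extend this theorem to choices and parameters of any finite dimension. We assume continuous utilities, unique optimal choices, and convex sets of parameter beliefs that are atomless and independent across opponents. With two players, or with utilities that are separable across opponents, the point rationalizable set is an absolute retract, and hence contractible. This requires no monotonicity. With supermodular utilities, increasing differences in the parameter, any mix of complements and substitutes, and extreme parameter beliefs, the set has least and greatest elements, which increase with the parameter and are found by iteration. If choices are moreover two-dimensional, the set is a connected sublattice and an absolute retract even without separability, and every compact connected sublattice of the plane occurs. Without separability, a hole can appear with three players and three dimensions. In higher dimensions, three-player games realize the homotopy type of every Euclidean Peano continuum.
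\end{abstract}

\section{Introduction}

We study games with strategic complements or substitutes in which each player makes several decisions at once, as a firm does when it prices a line of products or supplies several markets. Under complete information, Milgrom and Roberts (1990) showed that the rationalizable choices of a supermodular game lie between a least and a greatest equilibrium; see also Topkis (1978) and Vives (1990). Under incomplete information, extremal equilibria were obtained by Van Zandt and Vives (2007) and Van Zandt (2010). Balbus, Greinecker, Reffett and Wo\'zny (2025) identify the extremal rationalizable choices in large games, and Cohen and Li (2026) do so for cursed players. These results locate the top and the bottom of the rationalizable set. They do not describe which choices in between are rationalizable.

More is known when a choice is a single number. In the nice games of Moulin (1984), rationalizable sets are intervals and deterministic beliefs suffice; Weinstein and Yildiz (2011) treat such games under incomplete information. Gossner and Veiel (2026, Proposition 4.3) obtain intervals of best responses in finite games with concavity and increasing differences. Closest to us is van Sloun (2025), who lets each player select a belief about the opponents' parameters from a given set, in the spirit of Battigalli and Siniscalchi (2003). His Theorem 1 says that each round of point rationalizability (Bernheim, 1984) leaves an interval, that its endpoints increase with the parameter, and that they are optimal for the extreme beliefs. He closes with two questions: whether choices and parameters can be multidimensional, and whether a third-order condition on utilities, which he uses to verify increasing differences, can be relaxed.

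In several dimensions, Thoma, Shen and He (2026) prove connectedness results for rationalizable sets in a class of games with complete information. A related result outside game theory is that of Peleg (1972), who shows that the efficient points of a closed convex Euclidean set form a contractible set. We know of no earlier result that determines when rationalizable sets can have holes, or which sets can occur.

In this paper we answer both of van Sloun's questions, and find that they are linked. Throughout, utilities are continuous, optimal choices are unique, and the sets of parameter beliefs are convex, with beliefs that are atomless and independent across opponents. We assume neither concavity nor differentiability. Call a game \emph{monotone} if it also satisfies multidimensional versions of his assumptions of increasing differences and extreme beliefs, where each opponent may be a complement or a substitute. In a monotone game, his conclusions about least and greatest choices hold in every dimension, with no third-order condition. The shape of the set depends on the dimension:

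\begin{center}
\begin{tabular}{l|l|l}
Dimension of the choice & With the third-order condition & Without it\\ \hline
1 & closed interval & closed interval\\
2 & sublattice, absolute retract & sublattice, absolute retract\\
3 or more & absolute retract & connected, may have holes
\end{tabular}
\end{center}

The absolute retracts in the line are the intervals, so this property extends his. Under the third-order condition, which is vacuous with two players, it holds even if the game is not monotone. For monotone games with compact belief sets we obtain two exact descriptions. The planar sets that occur are precisely the nonempty compact connected sublattices. If the dimension is unrestricted, the homotopy types that occur are precisely those of Euclidean Peano continua. When all choices are one-dimensional, we also characterize the endpoints without assuming that extreme beliefs exist.

A main step is to show that point beliefs and probabilistic choice beliefs rationalize the same choices. The purification theorem of Dvoretzky, Wald and Wolfowitz (1951) does not apply, and exact purification can fail with a continuum of choices (Khan, Rath and Sun, 1999). We follow the extreme point proof of Lyapunov's theorem by Lindenstrauss (1966), with the Borsuk--Ulam theorem in place of linear algebra. We also use the convexity of the set of beliefs at which a choice is optimal, which is familiar from the theory of elicitation (Lambert, Pennock and Shoham, 2008), and the extension formula of Dugundji (1951).

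Section 2 sets up the model. Section 3 states the assumptions and results. Section 4 applies them to multiproduct Bertrand and Cournot competition, and Section 5 concludes. The proofs are in the appendix.

\section{Point Rationalizability in Multidimensional Games}

\subsection{Game with Incomplete Information}

\begin{definition}
A game $(C_i,u_i,\Theta_i)_{i\in N}$ has players $N=\{1,\dots,n\}$, where $n\ge2$. Player $i$ has a choice set $C_i\subseteq\R^{d_i}$ that is a product of compact intervals, a compact parameter set $\Theta_i$ in a Euclidean space, and a utility function $u_i:\Theta_i\times C_i\times C_{-i}\to\R$.
\end{definition}

We write $\Delta(Z)$ for the Borel probability measures on $Z$, with the weak topology. A \emph{parameter belief} is a profile $f_i=(f_{ij})_{j\ne i}$ of atomless measures $f_{ij}\in\Delta(\Theta_j)$. This includes the densities used by van Sloun. Player $i$ has a nonempty set $M_i$ of admissible parameter beliefs. A \emph{choice belief} is a profile $\beta_i=(\beta_{ij})_{j\neq i}$ of Borel maps $\beta_{ij}:\Theta_j\to C_j$.

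\begin{definition}
Let $\beta_{ij}\circ f_{ij}$ be the image of the measure $f_{ij}$ under $\beta_{ij}$. The composite belief $\beta_i\circ f_i=(\beta_{ij}\circ f_{ij})_{j\ne i}$ is an element of $X_i=\prod_{j\ne i}\Delta(C_j)$. Expected utility at $x\in X_i$ is
\[
U_i(\theta_i,c_i,x)=\int u_i(\theta_i,c_i,c_{-i})\,d\Big(\bigotimes_{j\ne i}x_j\Big)(c_{-i}).
\]
A choice is optimal in $A\subseteq C_i$ for $(\theta_i,x)$ if it maximizes $U_i(\theta_i,\cdot,x)$ on $A$. It is optimal if it is optimal in $C_i$.
\end{definition}

Convex combinations in $M_i$ and $X_i$ are always taken opponent by opponent.

\subsection{Point Rationalizability}

Let $A=(A_j)_{j\in N}$ assign a set $A_j(\theta_j)\subseteq C_j$ to every parameter of every player. Let $B_i(A)$ be the set of all $\beta_i\circ f_i$ with $f_i\in M_i$ and $\beta_{ij}(\theta_j)\in A_j(\theta_j)$ for all $j\ne i$ and all $\theta_j$. The following procedure is van Sloun's.

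\begin{definition}\label{def:P}
Let $P_i^0(\theta_i)=C_i$. For $k\ge1$, let $P_i^k(\theta_i)$ consist of the choices that are optimal in $P_i^{k-1}(\theta_i)$ for $(\theta_i,x)$, for some $x\in B_i(P^{k-1})$. The point rationalizable choices are $P_i^\infty(\theta_i)=\bigcap_kP_i^k(\theta_i)$.
\end{definition}

We denote the closure of $P_i^k(\theta_i)$ by $\bar P_i^k(\theta_i)$, and its coordinatewise infimum and supremum by $l_i^k(\theta_i)$ and $h_i^k(\theta_i)$. We use the convention $\infty-1=\infty$.

A player could also be unsure what an opponent with a given parameter will choose. Let $\hat B_i(A)$ be the set of $x\in X_i$ for which there are $f_i\in M_i$ and measures $\nu_j\in\Delta(\Theta_j\times C_j)$, $j\neq i$, such that $\nu_j$ has marginals $f_{ij}$ and $x_j$ and gives probability one to a Borel subset of the graph of $A_j$. We say that $f_i$ and $(\nu_j)_{j\neq i}$ \emph{support} $x$. Clearly $B_i(A)\subseteq\hat B_i(A)$.

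\subsection{Comparing Beliefs and Describing Sets}

Vectors are ordered coordinatewise, and ``increasing'' is meant weakly. For probability measures, $\mu\le\mu'$ means that $\int g\,d\mu\le\int g\,d\mu'$ for all continuous increasing $g$. This is first-order stochastic dominance. A function $g$ is \emph{supermodular} if $g(c\vee c')+g(c\wedge c')\ge g(c)+g(c')$. A function $g(c,t)$ has \emph{increasing (decreasing) differences} if $g(c',t)-g(c,t)$ is increasing (decreasing) in $t$ whenever $c'\ge c$.

\begin{definition}
A nonempty set $A\subseteq\R^d$ is a sublattice if it is closed under $\vee$ and $\wedge$. It is a Peano continuum if it is compact, connected and locally connected. It is an absolute retract if every continuous map from a closed subset of a metric space into $A$ extends to a continuous map from the whole space into $A$.
\end{definition}

An absolute retract is contractible, and in particular simply connected. If it is a compact subset of $C_i$, then a continuous map from $C_i$ onto it fixes each of its points.

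\section{Shape and Monotonicity Results under Point Rationalizability}

Each assumption is imposed on all players. The first two involve no order.

\begin{assumption}\label{a:unique}
The function $u_i$ is continuous. For every $\theta_i$, $\beta_i$ and $f_i\in M_i$, exactly one choice is optimal for $(\theta_i,\beta_i\circ f_i)$.
\end{assumption}

Since parameter beliefs are atomless, every $x\in X_i$ is a composite belief. We write $b_i(\theta_i,x)$ for the optimal choice. By the maximum theorem, $b_i$ is continuous.

\begin{assumption}\label{a:convex}
The set $M_i$ is convex.
\end{assumption}

The next three assumptions define monotone games.

\begin{assumption}\label{a:own}
The function $u_i$ is supermodular in $c_i$ and has increasing differences in $(c_i,\theta_i)$.
\end{assumption}

\begin{assumption}\label{a:signs}
The opponents of $i$ are divided into complements and substitutes. The function $u_i$ has increasing differences in $(c_i,c_j)$ if $j$ is a complement, and decreasing differences if $j$ is a substitute.
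\end{assumption}

For two composite beliefs, or two parameter beliefs, write $x\preceq_i x'$ if $x_j\le x_j'$ for all complements and $x_j\ge x_j'$ for all substitutes. Let $\beta_i^{k,+}$ be the choice belief that assigns $h_j^k$ to complements and $l_j^k$ to substitutes. Let $\beta_i^{k,-}$ make the opposite assignment.

\begin{assumption}\label{a:extreme}
There are $f_i^-,f_i^+\in M_i$ with $f_i^-\preceq_if_i\preceq_if_i^+$ for all $f_i\in M_i$.
\end{assumption}

Finally, call $u_i$ \emph{separable} if, for all $\theta_i,c_i,c_i'$, the function $u_i(\theta_i,c_i,\cdot)-u_i(\theta_i,c_i',\cdot)$ is a sum of terms that each depend on one opponent's choice. For smooth utilities, this says that all third derivatives with respect to an own choice and the choices of two different opponents vanish. It is van Sloun's third-order condition, and it always holds when $n=2$.

The first lemma shows that the restriction to point beliefs has no effect, for any belief sets and in any dimension.

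\begin{lemma}\label{l:point}
Under Assumption \ref{a:unique}, for every finite $k\ge1$,
\[
P_i^k(\theta_i)=b_i\big(\theta_i,B_i(P^{k-1})\big)=b_i\big(\theta_i,\hat B_i(P^{k-1})\big)\ne\emptyset .
\]
Hence replacing $B_i$ by $\hat B_i$ in Definition \ref{def:P} changes none of the sets.
\end{lemma}

The second lemma is the comparative statics argument of Topkis (1978). It does not need separability.

\begin{lemma}\label{l:mono}
Under Assumptions \ref{a:unique} and \ref{a:own}, $b_i$ is increasing in $\theta_i$. If Assumption \ref{a:signs} also holds, $b_i$ is increasing in $x$ with respect to $\preceq_i$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:unique} and \ref{a:convex} hold. Fix a player $i$, a parameter $\theta_i$ and $k\in\{1,2,\dots,\infty\}$.
\begin{enumerate}[(a)]
\item The set $P_i^k(\theta_i)$ is nonempty and connected, and its closure is a Peano continuum. The functions $l_i^k,h_i^k$ are continuous and converge pointwise to $l_i^\infty,h_i^\infty$ as $k\to\infty$. If every $M_j$ is compact, then $P_i^k(\theta_i)$ is compact and $P_i^\infty(\theta_i)=b_i(\theta_i,B_i(P^\infty))$.

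\item If $u_i$ is separable, then $P_i^k(\theta_i)$ is an absolute retract.

\item Under Assumption \ref{a:own}, the functions $l_i^k,h_i^k$ are increasing. Moreover, every point of $\bar P_i^k(\theta_i)$ is the value at $\theta_i$ of a continuous increasing selection from $\bar P_i^k$.

\item Under Assumptions \ref{a:own}--\ref{a:extreme}, both $l_i^k(\theta_i)$ and $h_i^k(\theta_i)$ belong to $P_i^k(\theta_i)$, and
\begin{equation}\label{e:extreme}
l_i^k(\theta_i)=b_i\big(\theta_i,\beta_i^{k-1,-}\circ f_i^-\big),\qquad
h_i^k(\theta_i)=b_i\big(\theta_i,\beta_i^{k-1,+}\circ f_i^+\big).
\end{equation}
Every point of $\bar P_i^k(\theta_i)$ lies on a continuous increasing path in $\bar P_i^k(\theta_i)$ from $l_i^k(\theta_i)$ to $h_i^k(\theta_i)$.

\item Under Assumptions \ref{a:own}--\ref{a:extreme}, if $d_i=2$, then $P_i^k(\theta_i)$ is a sublattice and an absolute retract.

\item Under Assumptions \ref{a:own} and \ref{a:signs}, if $d_j=1$ for all $j$, then $P_i^k(\theta_i)$ is an interval with endpoints
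\[
l_i^k(\theta_i)=\inf_{f_i\in M_i}b_i\big(\theta_i,\beta_i^{k-1,-}\circ f_i\big),\qquad
h_i^k(\theta_i)=\sup_{f_i\in M_i}b_i\big(\theta_i,\beta_i^{k-1,+}\circ f_i\big).
\]
\end{enumerate}
\end{theorem}

In one dimension, van Sloun's assumption of increasing differences, applied to constant choice beliefs, gives Assumptions \ref{a:own} and \ref{a:signs} with all opponents complements. Parts (a), (c) and (d) then give his Theorem 1 for continuous utilities and convex belief sets. These two requirements take the place of his intermediate value assumption. They imply that assumption, and both of his applications satisfy them. His proof also treats mixtures of admissible parameter beliefs as admissible.

The next theorem shows that the restrictions in (b) and (e) are needed, and that the descriptions in (a) and (e) are sharp.

\begin{theorem}\label{t:sharp}
Each of the following occurs, for all $\theta_1$, in a three-player game that satisfies Assumptions \ref{a:unique}--\ref{a:extreme} and in which every $M_j$ is a singleton.
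\begin{enumerate}[(a)]
\item $P_1^\infty(\theta_1)$ is any prescribed nonempty compact connected sublattice of $\R^2$.
\item $d_1=3$, all utilities are separable, and $P_1^\infty(\theta_1)$ is not a sublattice.
\item $d_1=3$, all utilities are polynomials that are strictly concave in the own choice, and $P_1^\infty(\theta_1)$ is not simply connected.
\item For any prescribed Peano continuum $K\subseteq\R^m$, we have $d_1=m+6$, and $P_1^\infty(\theta_1)$ deformation retracts onto $K\times\{0\}$.
\end{enumerate}
\end{theorem}

Together, the two theorems give the exact descriptions announced in the introduction.

\section{Applications}

\subsection{Bertrand Model with Several Products}

Two firms each sell $d$ products. Firm $i$ has costs $\theta_i\in[0,\phi]^d$, sets prices $p_i\in[0,\bar p]^d$, and earns
\[
\pi_i=(p_i-\theta_i)\cdot(a-p_i+\gamma p_j),
\]
where $0<\gamma\le1$ and $0<a_r\le\bar p-\phi$ for each product $r$. Its optimal prices are $(a+\theta_i+\gamma\,\E p_j)/2$. Let both firms have the same compact belief set $M$, and let $Z$ be the set of expected cost vectors under beliefs in $M$.

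By Lemma \ref{l:point} and induction, $P_i^k(\theta_i)=\theta_i/2+A^k$ for $k\geq1$, where the sets $A^k$ are compact and decreasing and
\[
A^{k+1}=\tfrac12a+\tfrac\gamma4Z+\tfrac\gamma2\conv A^k .
\]
This recursion is a contraction in the Hausdorff metric, so the intersection of the $A^k$ is its fixed point. Therefore
\[
P_i^\infty(\theta_i)=\frac{\theta_i}2+\frac a{2-\gamma}+\frac\gamma4Z+\frac{\gamma^2}{4(2-\gamma)}\conv Z .
\]
For $d=1$, $\gamma=1$ and $Z=[\phi/4,3\phi/4]$, this is van Sloun's interval.

Suppose next that $d=2$ and that $Z$ is a segment of slope $-1$: a firm knows its rival's expected total cost, but not how it is divided. Then $P_i^\infty(\theta_i)$ is also such a segment. It has no greatest element, so Assumption \ref{a:extreme} cannot be dropped from (d) or (e).

Finally, let $d=1$ and $\gamma<1$, and let $M$ consist of two distinct beliefs ordered by stochastic dominance. Then $P_i^\infty(\theta_i)$ is a union of two disjoint closed intervals. Thus Assumption \ref{a:convex} cannot be dropped, even in one dimension.

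\subsection{Cournot Model with Two Markets}

Each of $n\ge3$ firms chooses quantities $q_i\in[0,\bar q]^2$. With $Q_r$ the total quantity in market $r$, profits are
\[
\pi_i=\sum_{r=1}^2q_{ir}\,(\theta_{ir}-Q_r^2)-q_{i1}^2-q_{i2}^2+\kappa\,q_{i1}q_{i2}.
\]
Here $\theta_{ir}$ is a demand intercept net of unit cost, and $\kappa\in[0,2)$ measures economies of scope. Profits are strictly concave in $q_i$, and Assumptions \ref{a:own} and \ref{a:signs} hold with all opponents substitutes. Separability fails, because the third derivative with respect to three firms' quantities in one market is $-2$.

Fix atomless distributions $\underline f_j\le\bar f_j$, and let $M_i$ contain all parameter beliefs with $\underline f_j\le f_{ij}\le\bar f_j$ for every $j\ne i$. Then all five assumptions hold. The greatest output in round $k$ is optimal against $(l_j^{k-1}\circ\underline f_j)_{j\ne i}$, and the least is optimal against $(h_j^{k-1}\circ\bar f_j)_{j\ne i}$. By (e), if two output plans are point rationalizable, so is the plan that takes the larger quantity in each market, and so is the plan that takes the smaller.

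\section{Discussion and Conclusion}

In monotone games, separability plays no role for the extreme choices, and it is not needed to exclude holes in dimensions one and two. From dimension three on, holes can appear without it. We have not determined which absolute retracts occur when it holds.

Uniqueness of optimal choices is essential in Lemma \ref{l:point}, as a familiar obstruction to purification shows. Let $C_1=C_2=[-1,1]$, $u_1=\sin(c_1c_2)$ and $u_2=-(c_2^2-\theta_2^2)^2$, with $\theta_2$ uniform on $[0,1]$. After one round, player 1 keeps every choice and player 2 keeps $\pm\theta_2$. The choice $c_1=0$ is optimal exactly when the distribution of $c_2$ is symmetric. A random sign achieves this. A point belief would need a set of parameters that fills half of every interval, which the Lebesgue density theorem excludes.

We have kept three features of van Sloun's model. Utility depends only on the own parameter, beliefs are independent across opponents, and $M_i$ does not vary with $\theta_i$. Our results do not cover models without these features, such as the general model of Van Zandt and Vives (2007).

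\section{Appendix}

We use four classical theorems in the following forms.
\begin{itemize}
\item \emph{Borsuk--Ulam.} A continuous map from the unit sphere of $\R^{d+1}$ to $\R^d$ takes the same value at some pair of antipodal points.
\item \emph{Choquet.} Every point of a metrizable compact convex subset of a locally convex space is the barycenter of a probability measure on the extreme points.
\item \emph{Poincar\'e--Miranda.} Continuous functions $\xi,\eta:[0,1]^2\to\R$ with $\xi(\cdot,0)\le0\le\xi(\cdot,1)$ and $\eta(0,\cdot)\le0\le\eta(1,\cdot)$ have a common zero.
\item \emph{Hahn--Mazurkiewicz.} A nonempty metric space is compact, connected and locally connected if and only if it is a continuous image of $[0,1]$.
\end{itemize}

The proof of Lemma \ref{l:point} rests on the following purification result. For a measure $\nu$ on $\Theta\times C$, let $\nu^C$ be its marginal on $C$.

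\begin{lemma}\label{l:purify}
Let $\Theta$ and $C$ be compact Euclidean sets. Let $\Phi:\Delta(C)\to\R^d$ be continuous, with every level set $\Phi^{-1}(e)$ convex. Let $\nu\in\Delta(\Theta\times C)$ have an atomless marginal $f$ on $\Theta$, and let $G$ be a Borel set with $\nu(G)=1$. Then there is a Borel map $\beta:\Theta\to C$ with $\Phi(\beta\circ f)=\Phi(\nu^C)$ and $(\theta,\beta(\theta))\in G$ for $f$-almost all $\theta$.
\end{lemma}

\begin{proof}
Let $V$ be the set of $\rho\in\Delta(\Theta\times C)$ with marginal $f$ on $\Theta$ and $\Phi(\rho^C)=\Phi(\nu^C)$. It is compact, convex and metrizable. Let $\rho$ be an extreme point of $V$, with conditional distributions $\rho_\theta$ on $C$. We claim that almost every $\rho_\theta$ is a point mass.

If not, then for some $A$ in a countable base of $C$, the set $\{\theta:0<\rho_\theta(A)<1\}$ has positive measure. Split it into Borel sets $E_0,\dots,E_d$ of positive measure. For $t$ in the unit sphere of $\R^{d+1}$, let $\rho^t$ have the density
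\[
1+\sum_{r=0}^dt_r\,\mathbf 1_{E_r}(\theta)\big(\mathbf 1_A(c)-\rho_\theta(A)\big)
\]
with respect to $\rho$. The density is nonnegative, $\rho^t$ has marginal $f$, and $\rho^t$ is continuous in $t$. Also $\rho^t\ne\rho$, because
\[
\rho^t(E_r\times A)-\rho(E_r\times A)=t_r\int_{E_r}\rho_\theta(A)\big(1-\rho_\theta(A)\big)\,df .
\]
By the Borsuk--Ulam theorem, $\Phi((\rho^t)^C)=\Phi((\rho^{-t})^C)$ for some $t$. Since $\rho=(\rho^t+\rho^{-t})/2$ and level sets are convex, this common value is $\Phi(\rho^C)$. Thus $\rho^t,\rho^{-t}\in V$, which contradicts extremality and proves the claim.

By Choquet's theorem, $\nu=\int\rho\,dm(\rho)$ for a probability measure $m$ on the extreme points of $V$. The two sides agree on continuous functions, and hence on Borel sets. So some extreme point has $\rho(G)=1$. Let $\beta(\theta)$ be the location of its point mass $\rho_\theta$, and a fixed element of $C$ on the remaining null set.
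\end{proof}

\subsection*{Proof of Lemma \ref{l:point}}

\begin{proof}
We first show that if every $A_j$ has a Borel selection, then
\begin{equation}\label{e:pure}
b_i(\theta_i,B_i(A))=b_i(\theta_i,\hat B_i(A)).
\end{equation}
Let $x\in\hat B_i(A)$ be supported by $f_i$ and $(\nu_j)_{j\ne i}$. With the other components fixed, $U_i$ is affine in $x_j$. A choice that is optimal at two values of $x_j$ is therefore optimal at their mixtures, so $x_j\mapsto b_i(\theta_i,x)$ has convex level sets. By Lemma \ref{l:purify}, we can replace $x_j$ by some $\beta_{ij}\circ f_{ij}$ without changing the optimal choice, where $\beta_{ij}$ selects from $A_j$ almost everywhere. On the exceptional null set we use the given selection. Treating the opponents one after another proves (\ref{e:pure}).

We now show by induction that $P_i^k(\theta_i)=b_i(\theta_i,B_i(P^{k-1}))$ and that $P_i^k$ has a Borel selection. Since every $P_j^{k-1}$ has one, $B_i(P^{k-1})$ is nonempty. Take $x$ in this set. Then $b_i(\theta_i,x)\in P_i^{k-1}(\theta_i)$. For $k=1$ this is trivial, and for $k\ge2$ it follows from $B_i(P^{k-1})\subseteq B_i(P^{k-2})$. Hence $b_i(\theta_i,x)$ is the only choice that is optimal in $P_i^{k-1}(\theta_i)$, and $b_i(\cdot,x)$ is a continuous selection from $P_i^k$. This completes the induction, and (\ref{e:pure}) gives the second equality.
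\end{proof}

\subsection*{Proof of Lemma \ref{l:mono}}

\begin{proof}
Let $\theta_i\le\theta_i'$, and let either $x=x'$ or, under Assumption \ref{a:signs}, $x\preceq_ix'$. Put $c=b_i(\theta_i,x)$ and $c'=b_i(\theta_i',x')$. The utility gain from $c'$ to $c\vee c'$ is increasing in the parameter. Under Assumption \ref{a:signs} it is also increasing in the choices of complements and decreasing in those of substitutes. Replacing $x_j$ by $x_j'$ for one opponent at a time, and then using supermodularity, gives
\begin{align*}
U_i(\theta_i',c\vee c',x')-U_i(\theta_i',c',x')&\ge U_i(\theta_i,c\vee c',x)-U_i(\theta_i,c',x)\\
&\ge U_i(\theta_i,c,x)-U_i(\theta_i,c\wedge c',x)\ge0 .
\end{align*}
By uniqueness, $c\vee c'=c'$.
\end{proof}

\subsection*{Two Lemmas for Theorem \ref{t:main}}

For finite $k\ge1$, put $S_i^k=\hat B_i(P^{k-1})$. These sets are nonempty and decreasing, and $S_i^1=X_i$. Put $S_i^\infty=\bigcap_kS_i^k$, and let $D_i^k$ be the closure of $S_i^k$ for $1\le k\le\infty$. Since the belief sets need not be closed, we must show that little is lost in the intersection. We do so by an argument of Mittag-Leffler type.

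\begin{lemma}\label{l:limit}
Under Assumption \ref{a:unique}, the following hold for $1\le k\le\infty$.
\begin{enumerate}[(i)]
\item $D_i^\infty=\bigcap_{m<\infty}D_i^m\ne\emptyset$.
\item $b_i(\theta_i,S_i^k)\subseteq P_i^k(\theta_i)\subseteq\bar P_i^k(\theta_i)=b_i(\theta_i,D_i^k)$.
\item $\hat B_i(\bar P^{k-1})$ is a dense subset of $D_i^k$.
\item If every $M_j$ is compact, then $S_i^k=D_i^k=\hat B_i(P^{k-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Metrize $X_i$ by the largest Wasserstein-1 distance between components. For a profile $Y$ of nonempty sets $Y_j\subseteq X_j$, let $T_i(Y)=\hat B_i(A)$, where $A_j(\theta_j)=b_j(\theta_j,Y_j)$. By Lemma \ref{l:point}, $S_i^{k+1}=T_i(S^k)$ for finite $k$.

An \emph{operation} for $i$ is given by nonnegative measures $f_{j1},\dots,f_{jm}$ on each $\Theta_j$, $j\ne i$, with $(\sum_af_{ja})_{j\ne i}\in M_i$. It maps an array of beliefs $y_{ja}\in X_j$ to
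\[
\Big(\sum_{a=1}^m b_j(\cdot,y_{ja})\circ f_{ja}\Big)_{j\ne i}\in X_i .
\]
Operations are continuous, since each $b_j$ is uniformly continuous. Let $F_i(Y)$ be the set of values of all operations at arrays with $y_{ja}\in Y_j$. Then $F_i(Y)\subseteq T_i(Y)$.

\emph{Step 1. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If, for all $j$, every point of $Y_j$ is within $\delta$ of $Y_j'$, then every point of $T_i(Y)$ is within $\varepsilon$ of $F_i(Y')$.}

Choose $\delta$ so that moving a belief by at most $3\delta$ moves each $b_j$ by at most $\varepsilon$. Take a finite $\delta$-net $y_{j1},\dots,y_{jm}$ in each $Y_j'$. Let $G_{ja}$ be the Borel set of pairs $(\theta_j,c_j)$ for which $a$ is the first index with $|c_j-b_j(\theta_j,y_{ja})|\le\varepsilon$. These sets cover the graph of $b_j(\cdot,Y_j)$. Let $(\nu_j)_{j\ne i}$ support $x\in T_i(Y)$, and let $f_{ja}$ be the marginal on $\Theta_j$ of the restriction of $\nu_j$ to $G_{ja}$. This defines an operation. On $G_{ja}$, move $c_j$ to $b_j(\theta_j,y_{ja})$. This transports $x$ to the value of the operation and moves no point by more than $\varepsilon$.

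\emph{Step 2. Let $D_i=\bigcap_{k<\infty}D_i^k$. Then $F_i(D)\subseteq T_i(D)\subseteq D_i$, and $F_i(D)$ is dense in $D_i$.}

Each $D_i$ is nonempty and compact. For finite $k$, Step 1 with $Y=D^k$ and $Y'=S^k$ gives
\begin{equation}\label{e:sandwich}
S_i^{k+1}\subseteq T_i(D^k)\subseteq D_i^{k+1}.
\end{equation}
Hence $T_i(D)\subseteq D_i$. Now fix $\varepsilon$ and the corresponding $\delta$. By compactness, every $S_j^k$ lies within $\delta$ of $D_j$ for large $k$. By Step 1, every point of $S_i^{k+1}$ is then within $\varepsilon$ of $F_i(D)$. The same holds on the closure of $S_i^{k+1}$, which contains $D_i$.

\emph{Step 3. The set $S_i^\infty$ is dense in $D_i$.}

We build a tree in which each node $\tau$ carries a player $p$ and a closed ball $K_\tau$ of the space $D_p$, with positive radius. The root carries $i$ and an arbitrary such ball. Given $\tau$, Step 2 provides an operation $\omega_\tau$ for $p$, and an array with entries in the sets $D_j$, whose value lies in the corresponding open ball. By continuity and $F_p(D)\subseteq D_p$, there are closed balls around the entries whose product $\omega_\tau$ maps into $K_\tau$. These balls, with their players, are the children of $\tau$.

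On the compact space $\prod_\tau K_\tau$, consider the closed conditions
\[
y_\tau=\omega_\tau\big((y_\sigma)_{\sigma\text{ a child of }\tau}\big).
\]
Those at depth less than $m$ can be met simultaneously, by choosing the values at depth $m$ freely and computing towards the root. By compactness, all can be met at once. In a solution, every $y_\tau$ lies in the set $S_p^1=X_p$ of its player. If every $y_\tau$ lies in its $S_p^k$, then every $y_\tau$ lies in its $F_p(S^k)\subseteq S_p^{k+1}$. So the ball at the root meets $S_i^\infty$.

Step 3 proves (i). For finite $k$, (ii) follows from Lemma \ref{l:point}. For $k=\infty$, the first inclusion follows from the finite case. If $c\in P_i^\infty(\theta_i)$, then $c=b_i(\theta_i,x^m)$ with $x^m\in S_i^m$ for each $m$, and a cluster point $x$ of this sequence satisfies $x\in D_i^\infty$ and $c=b_i(\theta_i,x)$. Since $b_i(\theta_i,D_i^\infty)$ is the closure of $b_i(\theta_i,S_i^\infty)$, (ii) follows.

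Part (iii) is trivial for $k=1$. Otherwise (ii) gives $\hat B_i(\bar P^{k-1})=T_i(D^{k-1})$, and we apply (\ref{e:sandwich}) or Step 2.

For (iv), let $Y$ be a profile of compact sets. The graphs of the $b_j(\cdot,Y_j)$ are compact, so the supporting measures form a compact set and $T_i(Y)$ is compact. By induction all $S_i^k$ are compact, and so is $S_i^\infty$. By (ii), $P^\infty=\bar P^\infty$. Thus $\hat B_i(P^\infty)=T_i(D^\infty)$ is compact, and it equals $D_i^\infty$ by (iii).
\end{proof}

The next lemma adapts the extension formula of Dugundji (1951).

\begin{lemma}\label{l:AR}
Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $Y\subseteq X$ be convex and dense. Let $\Phi:X\to\R^d$ be continuous with convex level sets. Then every set $A$ with $\Phi(Y)\subseteq A\subseteq\Phi(X)$ is an absolute retract.
\end{lemma}

\begin{proof}
Let $E_0$ be a nonempty closed subset of a metric space $E$, and let $g:E_0\to A$ be continuous. Take a locally finite partition of unity $(\varphi_a)$ on $E\setminus E_0$ such that $\varphi_a$ vanishes outside a ball with center $p_a$ and radius $r_a/2$, where $r_a=\dist(p_a,E_0)>0$. Choose $q_a\in E_0$ with $\dist(p_a,q_a)<2r_a$, and $y_a\in Y$ with $|\Phi(y_a)-g(q_a)|<r_a$. For $p\notin E_0$, put
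\[
g(p)=\Phi\Big(\sum_a\varphi_a(p)\,y_a\Big)\in\Phi(Y).
\]
This is continuous on $E\setminus E_0$. It remains to check continuity at $q\in E_0$.

If $\varphi_a(p)>0$, the triangle inequality gives $r_a\le2\dist(p,q)$ and $\dist(q_a,q)\le6\dist(p,q)$. So $\Phi(y_a)\to g(q)$ as $p\to q$, uniformly over these $a$. Let $O$ be an open neighborhood of $g(q)$. The level set $L=\Phi^{-1}(g(q))$ is compact and convex. Hence there is a convex open neighborhood $W$ of zero with $(L+W)\cap X\subseteq\Phi^{-1}(O)$. The compact set $\Phi(X\setminus(L+W))$ does not contain $g(q)$. For $p\notin E_0$ near $q$, all $y_a$ with $\varphi_a(p)>0$ therefore lie in the convex set $L+W$, and $g(p)\in O$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:main}}

\begin{proof}
By Assumption \ref{a:convex}, mixing the supporting measures shows that every set $\hat B_i(A)$ is convex. So all $S_i^k$ and $D_i^k$ are convex.

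(a) By Lemma \ref{l:limit}(ii), $P_i^k(\theta_i)$ lies between the nonempty connected set $b_i(\theta_i,S_i^k)$ and its closure, so it is connected. The set $D_i^k$ is compact, metrizable and, being convex, connected and locally connected. Its image $\bar P_i^k(\theta_i)$ is therefore a Peano continuum. Each coordinate of $l_i^k$ or $h_i^k$ is the minimum or maximum of a coordinate of $b_i$ over $D_i^k$. This gives continuity, and Lemma \ref{l:limit}(i) gives convergence. The claims for compact belief sets follow from Lemma \ref{l:limit}(ii) and (iv) and from (\ref{e:pure}), which applies because $b_j(\cdot,x)$ selects from $P_j^\infty$ for any $x\in S_j^\infty$.

(b) If $u_i$ is separable, then $U_i(\theta_i,c_i,x)-U_i(\theta_i,c_i',x)$ is affine in the whole profile $x$. So $b_i(\theta_i,\cdot)$ has convex level sets. Apply Lemma \ref{l:AR} with $X=D_i^k$ and $Y=S_i^k$.

(c) By Lemmas \ref{l:mono} and \ref{l:limit}(ii), the maps $b_i(\cdot,x)$ with $x\in D_i^k$ are the required selections. Their infimum and supremum are $l_i^k$ and $h_i^k$, which are thus increasing.

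(d) If $x\in\hat B_i(\bar P^{k-1})$ is supported by the parameter belief $f_i$, then $l_j^{k-1}(\theta_j)\le c_j\le h_j^{k-1}(\theta_j)$ almost surely under the supporting measures. Hence
\begin{equation}\label{e:bounds}
\beta_i^{k-1,-}\circ f_i\ \preceq_i\ x\ \preceq_i\ \beta_i^{k-1,+}\circ f_i .
\end{equation}
Put $x^{k,\pm}=\beta_i^{k-1,\pm}\circ f_i^\pm$. The functions $l_j^{k-1},h_j^{k-1}$ are continuous and increasing, so taking images under them preserves stochastic dominance. By Assumption \ref{a:extreme} and (\ref{e:bounds}),
\begin{equation}\label{e:order}
x^{k,-}\preceq_ix\preceq_ix^{k,+}.
\end{equation}
The order is closed, so Lemma \ref{l:limit}(iii) extends (\ref{e:order}) to all $x\in D_i^k$, for $1\le k\le\infty$.

For finite $k$ we use induction. If $l_j^{k-1},h_j^{k-1}$ select from $P_j^{k-1}$ for all $j$, as they do for $k=1$, then $x^{k,\pm}\in S_i^k$. By Lemma \ref{l:mono}, the choices $b_i(\theta_i,x^{k,\pm})$ are then the least and greatest elements of $P_i^k(\theta_i)$. This proves (\ref{e:extreme}) and continues the induction.

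By (a) and dominated convergence, $x^{k,\pm}\to x^{\infty,\pm}$. So (\ref{e:extreme}) also holds for $k=\infty$. If all $l_j^\infty,h_j^\infty$ select from $P_j^{m-1}$, then $x^{\infty,\pm}\in S_i^m$, and by (\ref{e:extreme}) the functions $l_i^\infty,h_i^\infty$ select from $P_i^m$. By induction on $m$, they select from $P_i^\infty$, and $x^{\infty,\pm}\in S_i^\infty$.

Finally, for $x\in D_i^k$, let $\pi_x:[0,1]\to D_i^k$ run linearly from $x^{k,-}$ to $x$ on $[0,\frac12]$, and from $x$ to $x^{k,+}$ on $[\frac12,1]$. By (\ref{e:order}) it is increasing for $\preceq_i$, so $b_i(\theta_i,\pi_x(\cdot))$ is the required path. Note that $\pi_x$ stays in $S_i^k$ if $x\in S_i^k$.

(e) In this part, numerical subscripts denote coordinates. Let $Q=b_i(\theta_i,S_i^k)$. We claim that
\begin{equation}\label{e:rect}
c,c'\in Q,\quad c_1\le e_1\le c_1',\quad c_2\ge e_2\ge c_2'\quad\Longrightarrow\quad e\in Q .
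\end{equation}
Let $c$ and $c'$ be optimal for $x$ and $x'$ in $S_i^k$. For $(\lambda,t)\in[0,1]^2$, put $z=z(\lambda,t)=b_i(\theta_i,\pi_{(1-\lambda)x+\lambda x'}(t))\in Q$, and define
\[
\xi=z_1+z_2-e_1-e_2,\qquad
\eta=\min\{z_1-e_1,\,e_2-z_2\}^+-\min\{e_1-z_1,\,z_2-e_2\}^+,
\]
where $a^+=\max\{a,0\}$. At $t=0$ we have $z\le c\wedge c'\le e$, so $\xi\le0$. At $t=1$ we have $z\ge c\vee c'\ge e$, so $\xi\ge0$. At $\lambda=0$ the point $z$ is comparable with $c$, so the first term of $\eta$ vanishes and $\eta\le0$. At $\lambda=1$ it is comparable with $c'$, so the second term vanishes and $\eta\ge0$. By the Poincar\'e--Miranda theorem, $\xi$ and $\eta$ have a common zero. Where $\xi=0$, we have $\eta=z_1-e_1=e_2-z_2$. So $z=e$ at that zero, which proves (\ref{e:rect}).

For finite $k$ we have $Q=P_i^k(\theta_i)$, and property (\ref{e:rect}) passes to intersections. Taking $e=c\vee c'$ and $e=c\wedge c'$ shows that $P_i^k(\theta_i)$ is a sublattice for all $k\le\infty$.

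Now use the coordinates $(c_1+c_2,\,c_1-c_2)$. A continuous increasing path from $l_i^k(\theta_i)$ to $h_i^k(\theta_i)$ traces the graph of a 1-Lipschitz function on a compact interval $I$, which does not depend on the path. By the proof of (d), $Q$ is a union of such graphs. Their lower and upper envelopes $\underline\alpha$ and $\bar\alpha$ are again 1-Lipschitz. By (\ref{e:rect}), the section of $Q$ above each $s\in I$ is an interval. Hence the map
\[
\Phi(s,\lambda)=\big(s,\,(1-\lambda)\underline\alpha(s)+\lambda\bar\alpha(s)\big)
\]
satisfies $\Phi(I\times(0,1))\subseteq Q\subseteq P_i^k(\theta_i)\subseteq\bar Q\subseteq\Phi(I\times[0,1])$. Its nonempty level sets are points or segments, so Lemma \ref{l:AR} applies.

(f) By (a), the set is an interval. In one dimension, $l_j^{k-1}$ and $h_j^{k-1}$ select from $\bar P_j^{k-1}$. So $\beta_i^{k-1,\pm}\circ f_i\in\hat B_i(\bar P^{k-1})$ for every $f_i\in M_i$. By Lemma \ref{l:limit}(ii) and (iii), the endpoints are the infimum and supremum of $b_i(\theta_i,\cdot)$ over $\hat B_i(\bar P^{k-1})$. The formulas now follow from Lemma \ref{l:mono} and (\ref{e:bounds}), whose proof did not use Assumption \ref{a:extreme}.
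\end{proof}

\subsection*{Proof of Theorem \ref{t:sharp}}

\begin{proof}
In all four games, every parameter set is $[0,1]$, the only parameter belief is uniform, and utilities do not depend on parameters. We denote the choices of players 1, 2 and 3 by $c$, $y$ and $z$, with subscripts for coordinates. Players 2 and 3 have the same choice set, and $u_2=u_3=-|y-z|^2$. They satisfy all the assumptions, and none of their choices is ever eliminated. All opponents are complements. Once player 1 satisfies Assumption \ref{a:unique}, Lemma \ref{l:point} shows that $P:=P_1^\infty(\theta_1)$ is the set of optimal choices against all independent distributions of $y$ and $z$.

(a) Let $K$ be the sublattice. After translating and rescaling, assume $K\subseteq[0,\frac12]^2$. As a compact sublattice, it has a least element $l$ and a greatest element $h$. Put $C_1=[l_1,h_1]\times[l_2,h_2]$ and $C_2=[0,1]^2$.

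Since $K$ is connected, the section $\{c\in K:c_r=t\}$ is nonempty for each $t\in[l_r,h_r]$. Let $\underline s_r(t)$ and $\bar s_r(t)$ be the minimum and maximum of $c_1+c_2$ on it. Since $K$ is a sublattice, the minimum and maximum of the other coordinate increase with $t$. So $\underline s_r$ and $\bar s_r$ are strictly increasing, with values in $[0,1]$. Define $u_1=\sum_r\int_{l_r}^{c_r}m_r(t,y)\,dt$, where
\begin{align*}
m_1(t,y)&=y_1\big(2-\bar s_1(t)\big)+y_2\big(2-\underline s_1(t)\big)-1,\\
m_2(t,y)&=y_1\big(2-\underline s_2(t)\big)+y_2\big(2-\bar s_2(t)\big)-1 .
\end{align*}
This function is continuous, additive across the coordinates of $c$, and has increasing differences in $(c,y)$. It is affine in $y$, so only the mean of $y$ matters. It is strictly concave in $c$ for $y\ne0$, and has the unique maximizer $l$ for $y=0$. So all the assumptions hold.

Let $c\in K$. Then $\bar s_1(c_1)\ge c_1+c_2\ge\underline s_2(c_2)$ and $\underline s_1(c_1)\le c_1+c_2\le\bar s_2(c_2)$. Hence there are $\lambda,\sigma\in[0,1]$ with
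\[
\lambda\bar s_1(c_1)+(1-\lambda)\underline s_1(c_1)=\sigma=\lambda\underline s_2(c_2)+(1-\lambda)\bar s_2(c_2).
\]
At $y=(\lambda,1-\lambda)/(2-\sigma)$, both $m_r(c_r,y)$ vanish, so $c$ is optimal. Thus $K\subseteq P$.

Conversely, let $c\in C_1\setminus K$. The vertical sections of $K$ are intervals. Indeed, if $a\le a'$ lie in one section, then $e\mapsto(e\vee a)\wedge a'$ maps $K$ onto a connected subset of that section containing $a$ and $a'$. So $c$ lies strictly above or strictly below its section. Suppose it lies above; the other case is symmetric.

No $e\in K$ has $e_1\le c_1$ and $e_2\ge c_2$, since the join of $e$ with a point of the section would lie in the section at height at least $c_2$. Applied to $e=h$ and $e=l$, this gives $c_1<h_1$ and $c_2>l_2$. By compactness, the same exclusion holds with $c$ replaced by any nearby $t\in C_1$. For such $t$,
\[
\bar s_1(t_1)<t_1+t_2<\underline s_2(t_2),
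\]
and so $m_1(t_1,y)>m_2(t_2,y)$ whenever $y\ne0$. A small move from $c$ in the direction $(1,-1)$ is then feasible and profitable. For $y=0$, the optimal choice is $l\ne c$. Hence $c\notin P$.

(b) Let $C_1=[0,2]^3$, $C_2=[0,1]^2$ and $u_1=-|c-(y_1,y_2,y_1+y_2)|^2$. Then $P=\{(s,t,s+t):s,t\in[0,1]\}$. This set contains $(1,0,1)$ and $(0,1,1)$, but not their join.

(c) Let $C_1=[-1,1]^3$ and $C_2=[-1,1]$. Use the linear coordinates $s_0=c_1+c_2+c_3$, $s_1=c_1-c_2$ and $s_2=c_1+c_2-2c_3$, and put
\[
u_1=(y+z)s_0+\varepsilon(y^2+z^2-2y^2z^2)(s_1+s_2)-\tfrac12\Big(s_0^2+3s_1^2+\big(1+\varepsilon(y^2+z^2)\big)s_2^2\Big).
\]
For $\varepsilon\geq0$ this is strictly concave in $c$. At $\varepsilon=0$, the cross derivatives between two different coordinates of $c$, and between a coordinate of $c$ and $y$ or $z$, all equal 1. So all the assumptions hold for small $\varepsilon>0$.

Write $p=\E y^2$, $q=\E z^2$ and $V=p(1-q)+q(1-p)$. The unconstrained maximizer is
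\[
s_0=\E(y+z),\qquad s_1=\frac{\varepsilon V}3,\qquad s_2=\frac{\varepsilon V}{1+\varepsilon(p+q)} .
\]
It lies in $C_1$ for small $\varepsilon$, because $|c_r|\le\frac23+\varepsilon$. If $V>0$, the ratio $s_1/s_2$ determines $p+q$. If $V=0$, then $p+q\in\{0,2\}$. So $p+q$ modulo 2 is a function $\chi$ of the optimal choice. The map $b_1(\theta_1,\cdot):X_1\to P$ is a continuous surjection of compact metric spaces, and hence a quotient map. Therefore $\chi:P\to\R/2\mathbb Z$ is continuous.

For $t\in[0,1]$, let $y$ and $z$ each equal $\pm t$ with equal probabilities. The optimal choices form a loop in $P$ based at $0$. Along it, $\chi=2t^2$ goes once around the circle. So the loop cannot be contracted in $P$.

(d) Let $C_2=[-1,1]^2$, and let $\gamma:[-1,1]\to K$ be continuous and onto. Define $\Gamma:C_2\to\R^m$ by
\[
\Gamma_r(y)=\begin{cases}
\max\{\gamma_r(t):-y_2\le t\le y_1\}&\text{if }y_1+y_2\ge0,\\
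\min\{\gamma_r(t):y_1\le t\le-y_2\}&\text{if }y_1+y_2\le0.
\end{cases}
\]
Both formulas are continuous and increasing on their regions, and both give $\Gamma(t,-t)=\gamma(t)$. So $\Gamma$ is continuous and increasing. Put
\[
\sigma=2y_1+y_2+z_1,\qquad v=(y_1+y_2)^2+(y_1+z_1)^2 .
\]
Let $g$ range over the two functions $5\sigma$ and $5\sigma+v$, and $w$ over the three functions $30$, $30+y_1$ and $30+z_1$. Player 1 chooses a vector $a$ in a product of compact intervals containing $K$, and six numbers $c_{gw}\in[-1,1]$. The utility is
\[
u_1=-|a-\Gamma(y)|^2+\sum_{g,w}\Big(g\,c_{gw}-\tfrac12w\,c_{gw}^2\Big).
\]
It is strictly concave in the own choice and additive across its coordinates. The derivatives of $g$ with respect to $y_1$, $y_2$ and $z_1$ are at least 1, so the marginal utility $g-wc_{gw}$ is increasing in $(y,z)$. Thus all the assumptions hold. Since $|g|\le28<w$, the optimal choice is
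\[
a=\E\Gamma(y),\qquad c_{gw}=\E g/\E w .
\]

Let $H$ be the set of all vectors
\[
\big(\E\Gamma(y),\ \E\sigma,\ \E y_1,\ \E z_1,\ \E(v-2y_1z_1)\big)
\]
as the belief ranges over $X_1$. Each integrand is a function of $y$ plus a function of $z$. So $H$ is a continuous affine image of $X_1$, and is compact and convex. By independence, $\E v=\E(v-2y_1z_1)+2\,\E y_1\,\E z_1$. Hence $\E v$ is a continuous function on $H$, and so is the optimal choice, which we denote by $\Psi$. We have $P=\Psi(H)$.

Let $J\subseteq H$ be the set where $\E v=0$. Since $y$ and $z$ are independent, $\E v=0$ holds exactly when $y=(t,-t)$ and $z_1=-t$ almost surely, for a constant $t$. So $J$ is an arc parametrized by $t=\E y_1$. On it $\E\sigma=0$, and thus $\Psi(J)=K\times\{0\}$.

The two coordinates of $\Psi$ with $w=30$ determine $\E\sigma$ and $\E v$. If $\E v>0$, then $\E g\ne0$ for at least one $g$, and the other coordinates for this $g$ determine $\E y_1$ and $\E z_1$. So two distinct points of $H$ have the same image only if both lie in $J$.

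Since $J$ is an arc, the Tietze extension theorem gives a retraction of $H$ onto $J$. The straight-line homotopy from the identity to this retraction stays in $H$ and fixes $J$ pointwise. It therefore respects the identifications made by $\Psi$. Since $\Psi\times\mathrm{id}:H\times[0,1]\to P\times[0,1]$ is a quotient map, the homotopy descends to a deformation retraction of $P$ onto $K\times\{0\}$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parskip}{0.35em}

Balbus, \L., Greinecker, M., Reffett, K., \& Wo\'zny, \L. (2025). Interim correlated rationalizability in large games. arXiv:2506.18426.

Battigalli, P., \& Siniscalchi, M. (2003). Rationalization and incomplete information. \emph{Advances in Theoretical Economics}, 3(1).

Bernheim, B. D. (1984). Rationalizable strategic behavior. \emph{Econometrica}, 52, 1007--1028.

Cohen, S., \& Li, S. (2026). Cursed rationalizability. arXiv:2609.28392.

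Dugundji, J. (1951). An extension of Tietze's theorem. \emph{Pacific Journal of Mathematics}, 1, 353--367.

Dvoretzky, A., Wald, A., \& Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Annals of Mathematical Statistics}, 22, 1--21.

Gossner, O., \& Veiel, R. (2026). Direct representations for interim correlated rationalizability. arXiv:2607.21851.

Khan, M. A., Rath, K. P., \& Sun, Y. (1999). On a private information game without pure strategy equilibria. \emph{Journal of Mathematical Economics}, 31, 341--359.

Lambert, N. S., Pennock, D. M., \& Shoham, Y. (2008). Eliciting properties of probability distributions. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. \emph{Journal of Mathematics and Mechanics}, 15, 971--972.

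Milgrom, P., \& Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. \emph{Econometrica}, 58, 1255--1277.

Moulin, H. (1984). Dominance solvability and Cournot stability. \emph{Mathematical Social Sciences}, 7, 83--102.

Peleg, B. (1972). Topological properties of the efficient point set. \emph{Proceedings of the American Mathematical Society}, 35, 531--536.

Thoma, V., Shen, Z., \& He, N. (2026). On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 305--321.

van Sloun, J. (2025). Rationalizability and monotonocity in games with incomplete information. arXiv:2501.15548.

Van Zandt, T. (2010). Interim Bayesian Nash equilibrium on universal type spaces for supermodular games. \emph{Journal of Economic Theory}, 145, 249--263.

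Van Zandt, T., \& Vives, X. (2007). Monotone equilibria in Bayesian games of strategic complementarities. \emph{Journal of Economic Theory}, 134, 339--360.

Vives, X. (1990). Nash equilibrium with strategic complementarities. \emph{Journal of Mathematical Economics}, 19, 305--321.

Weinstein, J., \& Yildiz, M. (2011). Sensitivity of equilibrium behavior to higher-order beliefs in nice games. \emph{Games and Economic Behavior}, 72, 288--300.

\endgroup
\end{document}
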